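# Reinforcement Learning with a Noisy Representation: The Threshold Is $d^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Kakade, Wang and Yang (2020) proved that reinforcement learning can require exponentially many samples even when $d$ given features predict every $Q$-function up to an error of about $d^{-1/2}$. This threshold is tight for adversarial errors. We determine the threshold for random errors.

Suppose the agent sees a perfect representation corrupted by Gaussian noise of known covariance $\Sigma$, drawn once for each state-action pair. We show that the smallest suboptimality attainable with polynomially many trajectories is $H\|\Sigma\|_F^{1/2}$ up to logarithmic factors, for every $\Sigma$, where $H$ is the horizon. For isotropic noise, the approximation error is therefore amplified by $d^{1/4}$ instead of $d^{1/2}$. Our algorithm runs in polynomial time. It uses resets to visited states, which are unnecessary in deterministic systems. The matching lower bound holds even for deterministic systems with known transitions.

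The same guarantee holds for unknown, state-dependent, sub-Gaussian noise if the agent has four independently corrupted copies of the representation. With one such copy, the factor $d^{1/2}$ is unavoidable.

## 1 Introduction

Reinforcement learning (RL) in a large state space relies on a representation, that is, a map from state-action pairs to $\mathbb R^d$ under which values are nearly linear. In supervised learning and in approximate dynamic programming, the cost of a small approximation error does not grow with $d$. Du et al. (2020a) discovered that RL is different. If the error is of order $\sqrt{H/d}$, an agent may need $2^{\Omega(H)}$ trajectories. Later upper bounds showed that the resulting amplification by $\sqrt d$ is the right answer in the worst case (Van Roy and Dong, 2019; Lattimore et al., 2020; Weisz et al., 2022).

A worst-case barrier need not describe typical errors. Du et al. argued that theirs is not pathological, because random features suffice for their construction. This observation does not say how much *noise* a good representation can tolerate. We ask:

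<p align="center"><b>How accurate must a representation be when its errors are random?</b></p>

An adversary chooses the MDP and a latent representation $\psi$ in which all $Q$-functions are linear. Independent noise is then added to the feature vector of each state-action pair. We call the result a *view* of $\psi$. The noise is frozen, so revisiting a state does not average it out. If the noise has standard deviation $\sigma$ in each direction and the linear coefficients have unit norm, a view predicts any given $Q$-function with error of order $\sigma$.

**Our Contributions.** We determine the effect of such noise up to logarithmic factors. Table 1 summarizes the isotropic case.

1. Given four independent views, a polynomial-time algorithm finds a policy with suboptimality $\widetilde O(H\sigma d^{1/4})$. The noise may be non-Gaussian, state-dependent and of unknown law. For a general covariance $\Sigma$, the bound is $\widetilde O(H\|\Sigma\|_F^{1/2})$. One view suffices when the noise is Gaussian with known covariance.
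2. For every $\Sigma$ and any constant number of views, improving this bound by more than logarithmic factors requires superpolynomially many trajectories.
3. With one view and unknown state-dependent covariance, suboptimality $\widetilde\Omega(H\sigma d^{1/2})$ is unavoidable with polynomially many trajectories.

These results have three consequences.

- Efficient RL is possible throughout the range $d^{-1/2}\ll\sigma\ll d^{-1/4}$, ignoring factors of $H$. There the noise vector is much longer than the feature vector it corrupts, and worst-case guarantees are vacuous.
- RL remains more demanding than prediction under the most benign noise. Prediction is governed by the operator norm of $\Sigma$, and RL by its Frobenius norm.
- Dimension and approximation error do not determine how useful a representation is. Passing from one view to four changes both by constant factors, yet it can reduce the sample complexity from exponential to polynomial.

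## 2 Related Work

| Errors in the representation | Suboptimality with polynomially many trajectories | Source |
|---|---|---|
| Adversarial, of size $\delta$ | $\widetilde O(H\delta d^{1/2})$, and $d^{1/2}$ is necessary | Weisz et al. (2022); Du et al. (2020a) |
| One view, unknown noise | $\widetilde\Omega(H\sigma d^{1/2})$ | Theorem 4.4 |
| One view, known Gaussian noise | $\widetilde\Theta(H\sigma d^{1/4})$ | Corollary 4.1, Theorem 4.3 |
| Four views, unknown noise | $\widetilde\Theta(H\sigma d^{1/4})$ | Theorems 4.1 and 4.3 |

*Table 1: Features and coefficients have at most unit norm. The upper bounds use resets or deterministic transitions. Our lower bounds are capped at a constant and require $H$ to be at least logarithmic in the number of trajectories.*

### 2.1 Previous Lower Bounds

Du et al. (2020a) hide a rewarding path in a binary tree whose nodes have nearly orthogonal features. Van Roy and Dong (2019) and Lattimore et al. (2020) give bandit versions, and Du et al. (2020b) give a version with an optimality gap. We use the same tree. Theorem 4.4 recasts the random features of Du et al. as additive noise.

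The exponent $1/4$ is classical in Gaussian signal detection (Ingster and Suslina, 2003; see Laurent et al., 2012, for unequal variances). Theorem 4.3 combines the second moment method from that literature with a hidden path, in the spirit of Arias-Castro et al. (2008). Our main task is the converse, which is to show that RL in an arbitrary MDP tolerates as much noise as this detection problem does.

### 2.2 Previous Upper Bounds

**Adversarial errors.** When all $Q$-functions are approximately linear, amplification by $\sqrt d$ is attainable with a generative model (Lattimore et al., 2020) and with resets (Yin et al., 2022). Weisz et al. (2022) make the dependence on the effective horizon linear. Weisz et al. (2023) remove resets when the error is polynomially small. Du et al. (2020b) treat deterministic systems in which only $Q^*$ is approximately linear, with error up to about $\rho/\sqrt d$ for optimality gap $\rho$.

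**Noisy features.** Correcting a Gram matrix for measurement error is standard in regression (Fuller, 1987; Loh and Wainwright, 2012). Kirschner and Krause (2019) study bandits with uncertain contexts. To our knowledge, the tolerance of RL to frozen feature noise has not been determined before.

**Techniques we use.** Our regression procedure may abstain, as in the KWIK framework (Li et al., 2011). Interrupting a rollout at an uncertain state, and analyzing a virtual policy, come from Yin et al. (2022). Freezing decisions appears in Weisz et al. (2022) and Ke et al. (2026). Splitting one Gaussian observation into independent ones is known as data fission (Leiner et al., 2023).

## 3 Preliminaries

### 3.1 Episodic Reinforcement Learning

We consider MDPs with $A$ actions, horizon $H$, and a fixed initial state $s_0$. The state space is finite but arbitrarily large, and it is partitioned into levels $0,\dots,H-1$. Rewards are nonnegative, and the total reward from any state is at most $1$ almost surely. A *pair* $x=(s,a)$ belongs to the level of $s$.

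For a positive definite matrix $V$, write $\|v\|_V^2=v^\top Vv$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 3.2 $Q$-function and Optimality Gap

We write $Q^\pi,V^\pi$ for the value functions of a policy $\pi$, and $Q^*,V^*$ for those of an optimal policy $\pi^*$. The *suboptimality* of $\pi$ is $V^*(s_0)-V^\pi(s_0)$, and $\pi$ is $\varepsilon$-optimal if this is at most $\varepsilon$. The MDP has *gap* $\rho$ if $V^*(s)-Q^*(s,a)$ is always either zero or at least $\rho$.

### 3.3 Query Models

- **RL.** Every trajectory starts at $s_0$.
- **Local Access.** A trajectory may start at any state already visited.
- **Known Transition.** The agent knows the transition function and may start anywhere.

Our upper bounds use Local Access and read features only at visited states. In a deterministic system they also hold in the RL model, since the agent can return to a state by replaying its actions. Our lower bounds hold under Known Transition, with the views of all pairs revealed for free.

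## 4 Main Results

### 4.1 Upper Bounds for Noisy Representations

Fix an MDP and a latent map $\psi$ from pairs to the unit ball of $\mathbb R^d$. Let $B\ge1$. We allow $\psi$ to have an adversarial error $\delta\ge0$ of its own.

**Assumption 4.1 (Latent Policy Completeness).** For every deterministic policy $\pi$ and level $h$, there is $\theta$ with $\|\theta\|\le B$ such that $|Q^\pi(x)-\langle\theta,\psi(x)\rangle|\le\delta$ for all pairs $x$ at level $h$.

**Assumption 4.2 ($k$ Views with Noise Level $\nu$).** The agent observes
$$\phi^j(x)=\psi(x)+\xi^j(x),\qquad j=1,\dots,k.$$
The vectors $\xi^j(x)$ are drawn once, independently of each other and of the transitions and rewards. For each $x$ there is $\Sigma_x\succeq0$ with $\|\Sigma_x\|_F\le\nu^2$ such that
$$\mathbb E\exp\langle v,\xi^j(x)\rangle\le\exp(v^\top\Sigma_xv/2)\qquad\text{for all }v\in\mathbb R^d\text{ and all }j.$$

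For $\Sigma_x=\sigma^2I$ we may take $\nu=\sigma d^{1/4}$. The agent knows $B$, but not $\psi$ or the law of the noise. All probabilities include the draw of the noise, and $C$ denotes an absolute constant.

**Theorem 4.1 (Upper Bound with Four Views).** *Suppose Assumptions 4.1 and 4.2 hold with $k=4$. Let $\varepsilon\in(0,1)$ satisfy*
$$\varepsilon\ \ge\ CH\big(B\nu+\delta\sqrt d\big)\sqrt{\ln(2dHAB/\varepsilon)}.$$
*There is a polynomial-time Local Access algorithm that uses $\widetilde O(d^4H^8B^6/\varepsilon^6)$ trajectories and returns an $\varepsilon$-optimal policy with probability at least $0.9$.*

At $\nu=0$ this recovers the known accuracy for adversarial errors. We have not optimized the polynomial.

**Corollary 4.1 (One Gaussian View).** *Theorem 4.1 holds with $k=1$ if $\xi^1(x)\sim\mathcal N(0,\Sigma_x)$ and the agent knows $\Sigma_x$.*

If the MDP has a gap, only $Q^*$ needs to be linear, and the factor $H$ disappears.

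**Theorem 4.2 (Upper Bound with a Gap).** *Suppose the MDP has a known gap $\rho\in(0,1]$, the condition in Assumption 4.1 holds for $Q^*$, and Assumption 4.2 holds with $k=4$. Let $\varepsilon\in(0,1)$ and suppose*
$$\rho\ \ge\ C\big(B\nu+\delta\sqrt d\big)\sqrt{\ln(2dHAB/(\varepsilon\rho))}.$$
*Then a Local Access algorithm returns an $\varepsilon$-optimal policy with probability at least $0.9$, in time $\mathrm{poly}(d,H,A,B,1/\rho,1/\varepsilon)$.*

### 4.2 Lower Bound for Every Covariance

In the next two theorems, $B\ge1$, and the integers $L,T$ satisfy $L\le H$ and $1\le T\le2^{L/2}/800$. A *perfect instance* is a deterministic MDP with two actions, together with a map $\psi$ that satisfies Assumption 4.1 with $\delta=0$.

**Theorem 4.3 (Matching Lower Bound).** *Let $d\ge2$, $k\ge1$, and $0\ne\Sigma\succeq0$, and put $\nu=\|\Sigma\|_F^{1/2}$. Suppose the agent knows $\Sigma$ and receives $k$ views with noise $\mathcal N(0,\Sigma)$. For every algorithm using $T$ trajectories, there is a perfect instance on which, with probability at least $0.9$, the returned policy has suboptimality greater than*
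$$\min\Big\{\frac18,\ \frac{HB\nu}{16L\sqrt k}\Big\}.$$

For a polynomial budget we may take $L$ logarithmic. Thus the term $HB\nu$ in Theorem 4.1 is optimal up to logarithms, for every covariance. Taking $L=H$ shows that $\nu=\Omega(1)$ forces $2^{\Omega(H)}$ trajectories at constant accuracy when $k$ is constant. Appendix A.2 also gives the matching bound for Theorem 4.2.

### 4.3 Lower Bound for One View

**Theorem 4.4 (Unknown Noise).** *Let $d\ge1+4\ln(40H)$ and $\sigma>0$. Suppose the agent receives one view with noise $\mathcal N(0,\Sigma_x)$ and knows only that $\frac34\sigma^2I\preceq\Sigma_x\preceq\sigma^2I$. For every algorithm using $T$ trajectories, there are a perfect instance and such covariances for which, with probability at least $0.8$, the returned policy has suboptimality greater than*
$$\frac1{32}\min\Big\{1,\ \frac{HB\sigma\sqrt{d-1}}{L}\Big\}.$$

### 4.4 Proof Ideas

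**Prediction and training.** For coefficients of bounded norm, noise changes a prediction by $O(\sigma)$. Noise in the training features is also manageable. Two independent views give an unbiased Gram matrix, whose error after $m$ examples grows like $\sqrt m$. Ridge regression with regularizer $\Lambda$ meets $\widetilde O(d\Lambda)$ unfamiliar examples at constant accuracy. The accumulated error therefore grows like $\sqrt\Lambda$, and a polynomially large $\Lambda$ absorbs it.

**Recognizing unfamiliar pairs.** The agent must also decide whether to trust its prediction at one particular pair. This requires the quadratic form $\psi^\top W\psi$, for a matrix $0\preceq W\preceq I$ that describes its uncertainty. The plug-in estimate has bias as large as $\sigma^2d$. The estimate $(\phi^1)^\top W\phi^2$ is unbiased, and its quadratic noise term has size at most about $\sigma^2\sqrt d$. This is the source of the threshold $d^{-1/4}$.

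**Frozen noise and adaptivity.** Pairs selected by a noisy test have biased noise. We therefore test with two views and train with the other two. A second difficulty is that later regression estimates may depend on the noise at a pair visited earlier. We avoid this by assigning each pair a permanent value, taken from the *earliest* estimate that accepts it. The first visit either finds such an estimate or triggers a direct evaluation. As a result, every estimate used at a pair was formed before that pair's noise was read.

**Lower bounds.** We shift the latent features along a hidden path by random vectors of length about $\nu$. At each level, these shifts reveal too little to identify the next action. Placing $H/L$ trees of depth $L$ in series gives the factor $H$.

## 5 Separations

Take $B=1$, $\sigma=d^{-1/3}$ and $H=\lceil d^{1/20}\rceil$. Fix the accuracy at $1/32$ and let $d$ grow.

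**One view vs. four views.** With unknown noise, one view requires $2^{\Omega(H)}$ trajectories by Theorem 4.4. Four views require polynomially many by Theorem 4.1, because $H\sigma d^{1/4}$ tends to zero polynomially fast.

**Known vs. unknown covariance.** The instances of Theorem 4.4 become polynomially solvable once the covariances are revealed, by Corollary 4.1.

**Supervised learning vs. reinforcement learning.** Now raise $\sigma$ to $d^{-1/4}$. Under any fixed distribution on a level, a view still predicts each $Q$-function with expected squared error at most $d^{-1/2}$. Yet RL requires $2^{\Omega(H)}$ trajectories by Theorem 4.3, even for identically distributed noise of known law.

Our upper bounds rely on independence of the noise across pairs. We also leave open stochastic transitions without resets, and unknown noise with two or three views.

## A Proofs of Lower Bounds

### A.1 The Hard Instances

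Place $K=\lfloor H/L\rfloor\ge H/(2L)$ blocks in series. Within a block, the state is the string of actions taken since entering it. After $L$ actions the agent moves to the root of the next block. Any remaining levels form a chain with zero reward.

Each block has a secret $w\in\{0,1\}^L$. The pair that completes $w$ pays $r$, and all other pairs pay zero. Thus $V^*(s_0)=Kr$. Let $x_h^*$ be the pair on the secret path at level $h$.

Fix a unit vector $z$. For each level $h$ inside a block, choose $\mu_h\perp z$. Set
$$\psi(x_h^*)=z/2+\mu_h,\qquad\psi(x)=z/2\quad\text{for all other pairs }x.$$

**Lemma A.1.** *If $0<\beta\le\|\mu_h\|\le1/2$ for all $h$ and $r\le\min\{B\beta/2,\,1/(4K)\}$, this is a perfect instance.*

*Proof.* Clearly $\|\psi(x)\|\le1$. At a level $h$ inside a block,
$$Q^\pi(x)=c+pr\,\mathbf 1\{x=x_h^*\}.$$
Here $c\in[0,1/4]$ is the value of $\pi$ after the block, and $p\in\{0,1\}$ records whether $\pi$ follows the rest of the secret path. The vector $\theta=2cz+pr\mu_h/\|\mu_h\|^2$ represents this function exactly, and $\|\theta\|^2\le1/4+B^2/4\le B^2$. On the final chain, take $\theta=0$. ∎

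**Lemma A.2.** *Draw the secrets uniformly, and suppose the secrets and views of different blocks are independent. Suppose that, given its secret $w$, the views in a block have density $D_w$ with respect to a fixed law $P_0$, with $\mathbb E_0D_w^2\le2^{L/2}$. Then an algorithm using $T$ trajectories returns a policy of value at least $Kr/2$ with probability at most $0.1$.*

*Proof.* Append one run of the returned policy to the interaction. Fix a block, and condition on all other blocks and on the coins of the algorithm and the policy. Each trajectory completes at most one string in this block.

Let $S$ be the set of strings completed when all rewards in this block are reported as zero. It is a function of the block's views, and $|S|\le T+1\le2T$. The true interaction agrees with this one until it completes $w$, so it completes $w$ only if $w\in S$. By Cauchy–Schwarz,
$$\Pr[w\in S]=2^{-L}\,\mathbb E_0\sum_{w\in S}D_w\le2^{-L}\Big(2T\sum_w\mathbb E_0D_w^2\Big)^{1/2}\le\big(2T\,2^{-L/2}\big)^{1/2}\le\frac1{20}.$$
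Summing over blocks, the returned policy has expected value at most $Kr/20$. Markov's inequality completes the proof. ∎

In both proofs below we take $r=\min\{B\beta/2,\,1/(4K)\}$, so that
$$Kr/2=\min\{KB\beta/4,\ 1/8\}.\tag{1}$$

### A.2 Proof of Theorem 4.3

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $z$ be the last basis vector, and put
$$F^2=\sum_{i<d}\lambda_i^2\ge\nu^4/2,\qquad\beta=\tfrac12\min\{1,\nu/\sqrt k\}.$$
For $i<d$, let coordinate $i$ of $\mu_h$ be $\pm\beta\lambda_i/F$, with signs uniform and independent over $i$ and $h$. Then $\|\mu_h\|=\beta$, and Lemma A.1 applies.

Let $P_0$ be the law of a block's views when all shifts are zero. The density $D_w$ is a product of $L$ factors, one for each pair on the path, and these factors are independent under $P_0$. Let $\mu,\mu'$ be independent copies of the shift. By the Gaussian likelihood ratio formula, each factor has second moment
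$$\mathbb E\exp\Big(k\sum_{i:\lambda_i>0}\frac{\mu_i\mu_i'}{\lambda_i}\Big)=\prod_{i<d}\cosh\Big(\frac{k\beta^2\lambda_i}{F^2}\Big)\le\exp\Big(\frac{k^2\beta^4}{2F^2}\Big)\le e^{1/16}\le\sqrt2.$$
Hence Lemma A.2 applies. By averaging, there is a fixed choice of secrets and shifts for which the suboptimality exceeds $Kr/2$ with probability at least $0.9$. If $\beta=1/2$, then (1) equals $1/8$. Otherwise $KB\beta/4\ge HB\nu/(16L\sqrt k)$. ∎

The same proof works with $L=H$ and $r=\rho$, for any $0<\rho\le\frac14\min\{1,B\nu/\sqrt k\}$. These instances have gap $\rho$, and finding a $\rho/2$-optimal policy requires $\Omega(2^{H/2})$ trajectories. Thus the dependence on $B\nu$ in Theorem 4.2 is also optimal up to logarithms.

### A.3 Proof of Theorem 4.4

Let $P=I-zz^\top$, and put
$$\tau=\min\Big\{\frac\sigma2,\ \frac1{4\sqrt{d-1}}\Big\},\qquad\beta=\frac{\tau\sqrt{d-1}}2.$$
Draw $\mu_h\sim\mathcal N(0,\tau^2P)$ independently. Give the pairs $x_h^*$ noise covariance $\sigma^2I-\tau^2P$, and give all other pairs covariance $\sigma^2I$.

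Whatever the secrets are, the observed vectors are independent with law $\mathcal N(z/2,\sigma^2I)$. So Lemma A.2 applies with $D_w=1$.

By the Chernoff bound, a chi-square variable with $d-1$ degrees of freedom lies outside $[(d-1)/4,\,4(d-1)]$ with probability at most $2e^{-(d-1)/4}\le1/(20H)$. Therefore, with probability at least $0.95$, all shifts satisfy $\beta\le\|\mu_h\|\le4\beta\le1/2$. On this event the instance is perfect. Conditional on this event, the returned policy has value at least $Kr/2$ with probability at most $0.1/0.95<0.2$.

Fix an instance by averaging. Substituting $\beta=\min\{\sigma\sqrt{d-1}/4,\,1/8\}$ into (1) gives the stated bound. ∎

## B Proofs of Upper Bounds

### B.1 The Algorithm

**Parameters.** Set $\alpha=\varepsilon/(25HB)$ for Theorem 4.1, and $\alpha=\rho/(25B)$ for Theorem 4.2. Define
$$u=\lceil16\alpha^{-2}\ln(4/\alpha)\rceil,\qquad\Lambda=800d^2Hu,\qquad M=du\Lambda,$$
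$$\eta=\min\Big\{\frac\varepsilon{25},\frac1{4\sqrt{2du}}\Big\},\quad n=\lceil\eta^{-2}\ln(450HM)\rceil,\quad N=3HMn,\quad\ell=\ln\frac{20000AHMN}\varepsilon.$$
Note that $\Lambda^2=800dHM$ and $16/\alpha^2\le u\le17\ell/\alpha^2$.

For sufficiently large $C$, the hypothesis of either theorem implies $B\alpha\ge12\sqrt\ell\,(B\nu+\delta\sqrt d)$. We may increase $\nu$ without violating Assumption 4.2. Hence we may assume
$$\nu=\frac\alpha{2\sqrt\ell}\le1,\qquad\delta+2\eta\le\frac B{\sqrt{2du}}\le\alpha B.\tag{2}$$

**Snapshots.** Each level keeps a list $(x_1,y_1),\dots,(x_m,y_m)$ of labeled pairs, initially empty. For each $0\le t\le m$, define
$$\widehat G_t=\frac12\sum_{i\le t}\big(\phi^3(x_i)\phi^4(x_i)^\top+\phi^4(x_i)\phi^3(x_i)^\top\big),\qquad\widehat b_t=\sum_{i\le t}y_i\phi^3(x_i),$$
$$\widehat V_t=\Lambda I+[\widehat G_t]_+,\qquad W_t=\Lambda\widehat V_t^{-1},\qquad\widehat\theta_t=\mathop{\arg\min}_{\|\theta\|\le B}\|\theta-\widehat V_t^{-1}\widehat b_t\|_{\widehat V_t}.$$
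Here $[\cdot]_+$ replaces negative eigenvalues by zero. We call $(W_t,\widehat\theta_t)$ *snapshot* $t$. It always satisfies $0\preceq W_t\preceq I$.

Snapshot $t$ *accepts* a pair $x$ of its level if
$$\phi^1(x)^\top W_t\,\phi^2(x)\le3\alpha^2.$$
A pair is *settled* if it is on the list or some existing snapshot accepts it. For a listed pair, let $f(x)$ be its label. For any other settled pair, let $f(x)=\langle\widehat\theta_t,\phi^1(x)\rangle$, where $t$ is the earliest accepting snapshot.

A state is settled if all its pairs are. At such a state, let $\widehat\pi(s)=\arg\max_af(s,a)$, with a fixed rule for ties. These definitions apply to all states, including those never visited. To *inspect* a pair means to check whether it is settled.

**Procedure Evaluate$(x)$.**

1. Start a batch of $n$ rollouts from the pair $x$. At each subsequent state $s$, inspect its pairs one at a time, in a fixed order.
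   - If all are settled, play $\widehat\pi(s)$.
   - At the first unsettled pair $x'$, discard the batch, call Evaluate$(x')$, and restart step 1.
2. When a batch completes, let $y$ be its average return. Append $(x,y)$ to the list of the level of $x$.

The algorithm calls Evaluate on a dummy pair that leads to $s_0$, omitting the append for this call. It returns $\widehat\pi$, extended by a fixed action at unsettled states. If any list reaches length $M$, the algorithm halts and fails.

Nested calls concern deeper levels, so the list of the level of $x$ does not change while Evaluate$(x)$ is in step 1. It follows that $x_{t+1}$ is distinct from $x_1,\dots,x_t$ and is rejected by snapshots $0,\dots,t$. In particular, **$f(x)$ and $\widehat\pi(s)$ never change once they are defined.**

There are at most $M$ calls per level. Every discarded batch causes one call, and every call completes at most one batch. So there are at most $2HM+1\le3HM$ batches, $N$ trajectories, and $NHA$ inspections. The running time is polynomial, and in Theorem 4.1 we have $N=\widetilde O(d^4H^2u^3)=\widetilde O(d^4H^8B^6/\varepsilon^6)$.

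### B.2 Controlling the Noise

For each level, define the latent quantities
$$G_t=\sum_{i\le t}\psi(x_i)\psi(x_i)^\top,\qquad b_t=\sum_{i\le t}y_i\psi(x_i),\qquad V_t=\Lambda I+G_t.$$
The next two lemmas are proved in Appendix C.

**Lemma B.1.** *With probability at least $0.98$, every snapshot at every level satisfies $\|\widehat G_t-G_t\|_F\le\Lambda/2$ and $\|\widehat b_t-b_t\|\le\Lambda/2$.*

Call this event $E_1$. The map $[\cdot]_+$ is the Frobenius projection onto the positive semidefinite cone, which contains $G_t$. Hence, on $E_1$,
$$\|[\widehat G_t]_+-G_t\|_F\le\Lambda/2,\qquad\widehat V_t\succeq V_t/2.\tag{3}$$

**Lemma B.2.** *Fix a pair $x$, a matrix $0\preceq W\preceq I$, and a vector $\theta$ with $\|\theta\|\le B$. Put $q=\psi(x)^\top W\psi(x)$. With probability at least $1-8e^{-\ell}$,*
$$|\phi^1(x)^\top W\phi^2(x)-q|\le q/2+\alpha^2,\qquad|\langle\theta,\xi^1(x)\rangle|\le\alpha B.\tag{4}$$

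Under (4), acceptance implies $q\le8\alpha^2$, and rejection implies $q>\alpha^2$.

Let $m(x)$ be the length of the list at the level of $x$ when $x$ is first inspected. If $x$ is never inspected, let $m(x)$ be the final length. A pair that is unsettled at its first inspection is immediately evaluated. This gives two facts:

- The listed pair $x_{t+1}$ has $m(x_{t+1})=t$.
- If $f(x)$ is defined by snapshot $t$, then $t\le m(x)$.

Call $x$ *typical* if (4) holds for $(W_t,\widehat\theta_t)$ for every $t\le m(x)$. Let $\omega_h$ be the state distribution of $\pi^*$ at level $h$, and define
$$Z=\sum_h\sum_{s,a}\omega_h(s)\,\mathbf 1\{(s,a)\text{ is not typical}\}.$$

**Lemma B.3.** *With probability at least $0.96$, every inspected pair is typical and $Z\le\varepsilon/25$.*

*Proof.* Fix $x$, and condition on all randomness except $\xi^1(x)$ and $\xi^2(x)$. The algorithm does not read the first two views of $x$ before inspecting it. The conditioning therefore determines whether $x$ is inspected, the number $m(x)$, and snapshots $0,\dots,m(x)$.

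There are at most $M+1\le2M$ such snapshots. By Lemma B.2, the conditional probability that $x$ is not typical is at most $16Me^{-\ell}$.

Consequently, the expected number of inspected pairs that are not typical is at most
$$16Me^{-\ell}\sum_x\Pr[x\text{ is inspected}]\le16Me^{-\ell}NHA\le0.02.$$
The distributions $\omega_h$ do not depend on the noise, so also $\mathbb EZ\le16MHAe^{-\ell}\le0.02\cdot\varepsilon/25$. Apply Markov's inequality to both quantities. ∎

Call this event $E_2$.

### B.3 Termination and Prediction

**Lemma B.4.** *On $E_1\cap E_2$, no list reaches length $M$.*

*Proof.* The pair $x_{t+1}$ is typical and is rejected by snapshot $t$. By (3),
$$\|\psi(x_{t+1})\|_{V_t^{-1}}^2\ge\frac{\psi(x_{t+1})^\top W_t\psi(x_{t+1})}{2\Lambda}>\frac{\alpha^2}{2\Lambda}.$$
Suppose the list reaches length $M$. The matrix determinant lemma and the bound $\operatorname{tr}V_M\le d\Lambda+M$ give
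$$\frac{M\alpha^2}{4\Lambda}\le\sum_{t<M}\ln\big(1+\|\psi(x_{t+1})\|_{V_t^{-1}}^2\big)=\ln\frac{\det V_M}{\det V_0}\le d\ln\Big(1+\frac M{d\Lambda}\Big).$$
That is, $u\alpha^2/4\le\ln(1+u)$. But $u\alpha^2/4\ge\ln(256/\alpha^4)$, whereas $1+u\le2+64/\alpha^3<256/\alpha^4$. This is a contradiction. ∎

The next lemma is deterministic, so its function $Q$ may depend on the entire run.

**Lemma B.5.** *Assume $E_1$, and consider one level at any time. Let $Q$ be a function within $\delta$ of $\langle\theta,\psi(\cdot)\rangle$ on this level, with $\|\theta\|\le B$. Suppose all current labels at this level are within $2\eta$ of $Q$. Then $|f(x)-Q(x)|\le11\alpha B$ for every settled typical pair $x$ at this level.*

*Proof.* For listed pairs this follows from (2). Otherwise, let $t\le m(x)$ be the snapshot that defines $f(x)$. Put $\zeta_i=y_i-\langle\theta,\psi(x_i)\rangle$. By (2), $|\zeta_i|\le B/\sqrt{2du}$. We have
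$$\widehat b_t-\widehat V_t\theta=\Big[(\widehat b_t-b_t)-\Lambda\theta-([\widehat G_t]_+-G_t)\theta\Big]+\sum_{i\le t}\zeta_i\psi(x_i).$$
The bracket has Euclidean norm at most $2\Lambda B$. Since $\widehat V_t\succeq\Lambda I$, its $\widehat V_t^{-1}$-norm is at most $2B\sqrt\Lambda$.

Let $\Psi$ be the matrix with rows $\psi(x_i)^\top$, $i\le t$. Then $\Psi V_t^{-1}\Psi^\top\preceq I$. By (3), the last sum satisfies
$$\|\Psi^\top\zeta\|_{\widehat V_t^{-1}}\le\sqrt2\,\|\zeta\|\le B\sqrt{M/(du)}=B\sqrt\Lambda.$$
Projection onto the ball of radius $B$ in the $\widehat V_t$-norm does not increase the distance to $\theta$. Therefore
$$\|\widehat\theta_t-\theta\|_{\widehat V_t}\le\|\widehat b_t-\widehat V_t\theta\|_{\widehat V_t^{-1}}\le3B\sqrt\Lambda.$$
Since $x$ is typical and accepted, $\|\psi(x)\|_{\widehat V_t^{-1}}^2\le8\alpha^2/\Lambda$. We conclude that
$$|f(x)-Q(x)|\le|\langle\widehat\theta_t-\theta,\psi(x)\rangle|+|\langle\widehat\theta_t,\xi^1(x)\rangle|+\delta\le(3\sqrt8+2)\alpha B\le11\alpha B.\qquad∎$$

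### B.4 Proof of Theorem 4.1

**Labels.** Consider a batch from $x$, and condition on all the noise and on the preceding history. This fixes the current partial policy $\widehat\pi$. Generate the batch from $n$ independent rollouts, each stopped on reaching an unsettled state. Let $p$ be the probability that a rollout is stopped, and let $R\in[0,1]$ be the reward it collects. Every policy $\pi$ that extends the current $\widehat\pi$ satisfies
$$\mathbb ER\le Q^\pi(x)\le\mathbb ER+p.\tag{5}$$

Call the batch *good* if the average of $R$ is within $\eta$ of $\mathbb ER$, and either $p\le\eta$ or some rollout is stopped. A batch fails to be good with probability at most
$$2e^{-2n\eta^2}+e^{-n\eta}\le3e^{-n\eta^2}\le\frac1{150HM}.$$
So all batches are good with probability at least $0.98$.

Assume this event together with $E_1$ and $E_2$. Their joint probability is at least $0.92$. By Lemma B.4 the algorithm terminates without failing. Every completed batch has $p\le\eta$. Since decisions never change, (5) shows that every label is within $2\eta$ of $Q^\pi$, for every extension $\pi$ of the final partial policy.

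**A virtual policy.** Define $\widetilde\pi$ backward over the levels. At states that are settled when the algorithm ends, it equals $\widehat\pi$. At every other state $s$, it maximizes $Q^{\widetilde\pi}(s,\cdot)$. By Assumption 4.1, Lemma B.5 applies to $Q^{\widetilde\pi}$ at each level.

Let $g(s)=\max_aQ^{\widetilde\pi}(s,a)-V^{\widetilde\pi}(s)$. Then $g(s)=0$ at unsettled states, and $g(s)\le22\alpha B$ at settled states whose pairs are all typical. At every state, $g(s)\le1$. The performance difference identity (Kakade and Langford, 2002) gives
$$V^*(s_0)-V^{\widetilde\pi}(s_0)=\sum_h\mathbb E_{s\sim\omega_h}\big[Q^{\widetilde\pi}(s,\pi^*(s))-V^{\widetilde\pi}(s)\big]\le22H\alpha B+Z\le\frac{23\varepsilon}{25}.$$

Finally, $\widetilde\pi$ and the returned policy extend the same partial policy. Applying (5) to the completed batch from the dummy pair shows that their values differ by at most $\eta\le\varepsilon/25$. ∎

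### B.5 Proof of Corollary 4.1

For each pair $x$, draw independent vectors $g_1,\dots,g_4\sim\mathcal N(0,4\Sigma_x)$, with average $\bar g$. They are drawn when the pair is first met, during learning or afterward, and then stored.

From the single view $\psi(x)+\xi$, form the four vectors $\psi(x)+\xi+g_j-\bar g$. Their errors are jointly Gaussian, and the cross-covariance of errors $i$ and $j$ is
$$\Sigma_x+4\Sigma_x\big(\mathbf 1\{i=j\}-\tfrac14\big)=4\Sigma_x\mathbf 1\{i=j\}.$$
They are therefore independent. Assumption 4.2 holds with $k=4$ and noise level $2\nu$, and Theorem 4.1 applies. ∎

### B.6 Proof of Theorem 4.2

At the start of a batch from $x$, condition on the noise and the history. Call a state *exceptional* if the current $\widehat\pi$ is undefined or suboptimal there. Let $\pi^+$ follow $\pi^*$ at exceptional states and $\widehat\pi$ elsewhere. Then $Q^{\pi^+}=Q^*$.

Draw $n$ independent rollouts of $\pi^+$, coupled to agree with the batch until it first meets an exceptional state. As in Section B.4, with probability at least $0.98$ the following hold for all batches.

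1. The average return of these rollouts is within $\eta$ of $Q^*(x)$.
2. If a rollout meets an exceptional state with probability greater than $\eta$, then one of the $n$ rollouts does so.

Assume this event together with $E_1$ and $E_2$. We show by induction over batches that all labels are within $\eta$ of $Q^*$.

Suppose this holds before some batch. Whenever the batch plays $\widehat\pi(s)$, all pairs at $s$ have been inspected and are settled. By Lemma B.5, the chosen action is suboptimal by at most $22\alpha B<\rho$, so it is optimal. If the batch completes, it has therefore met no exceptional state and coincides with the rollouts of $\pi^+$. Its label is accurate by property 1.

By Lemma B.4, a batch from the dummy pair eventually completes. By property 2, the returned policy meets an exceptional state with probability at most $\eta$. Until it does, it agrees with an optimal policy. Its suboptimality is thus at most $\eta\le\varepsilon$. ∎

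## C Technical Proofs

### C.1 Proof of Lemma B.1

Assumption 4.2 implies that $\xi^j(x)$ has mean zero and covariance at most $\Sigma_x$. Hence
$$\mathbb E\|\xi^j(x)\|^2\le\operatorname{tr}\Sigma_x\le\sqrt d\,\nu^2\le\sqrt d.$$

Fix a level. Views 3 and 4 of $x_i$ are first read after $x_i$ and $y_i$ have been determined, and no pair is listed twice. Conditional on everything observed up to that point, $\xi^3(x_i)$ and $\xi^4(x_i)$ retain their original independent laws. Thus
$$S_t=(\widehat G_t-G_t,\ \widehat b_t-b_t)$$
is a martingale, which we keep constant after the last append.

Omit the argument $x_i$. The matrix increment is the symmetric part of
$$\xi^3\psi^\top+\psi(\xi^4)^\top+\xi^3(\xi^4)^\top.$$
These three terms are conditionally orthogonal in $L^2$, so the increment has expected squared Frobenius norm at most $2\sqrt d+d$. The vector increment is $y_i\xi^3$, with expected squared norm at most $\sqrt d$.

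It follows that $\mathbb E\|S_M\|^2\le4dM$. By Doob's maximal inequality,
$$\Pr\Big[\max_{t\le M}\|S_t\|>\Lambda/2\Big]\le\frac{16dM}{\Lambda^2}=\frac{0.02}H.$$
A union bound over the levels completes the proof. ∎

### C.2 Proof of Lemma B.2

Omit the argument $x$, and write $\Sigma=\Sigma_x$. By (2), $\alpha^2/(4\nu^2)=\ell$. We have
$$(\phi^1)^\top W\phi^2-q=\langle W\psi,\xi^1+\xi^2\rangle+(\xi^1)^\top W\xi^2.$$

Since $\Sigma\preceq\nu^2I$ and $W^2\preceq W$, the first term is sub-Gaussian with variance proxy $2\nu^2q$. Its absolute value exceeds $\alpha\sqrt q$ with probability at most $2e^{-\ell}$.

For the second term, let $\kappa_i$ be the eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}$. This matrix lies between $0$ and $\Sigma$, so $\sum_i\kappa_i^2\le\nu^4$. Let $g,g'\sim\mathcal N(0,\Sigma)$ be independent. Apply Assumption 4.2 first to $\xi^1$ and then to $\xi^2$. For $s=\pm1/(2\nu^2)$, this gives
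$$\mathbb Ee^{s(\xi^1)^\top W\xi^2}\le\mathbb Ee^{sg^\top W\xi^2}\le\mathbb Ee^{sg^\top Wg'}=\prod_i(1-s^2\kappa_i^2)^{-1/2}\le(3/4)^{-1/2}\le2.$$
By Markov's inequality, $|(\xi^1)^\top W\xi^2|>\alpha^2/2$ with probability at most $4e^{-\ell}$. Since $\alpha\sqrt q\le q/2+\alpha^2/2$, the first inequality in (4) fails with probability at most $6e^{-\ell}$.

Finally, $\langle\theta,\xi^1\rangle$ is sub-Gaussian with variance proxy $B^2\nu^2$. So the second inequality in (4) fails with probability at most $2e^{-2\ell}\le2e^{-\ell}$. ∎
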